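# On the Acceleration of Stochastic Adam by Its Normalization Bias in Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam uses the same stochastic gradient in the numerator and the denominator of its update. Convergence proofs treat the resulting normalization bias as an error. We show that it can train a wide network polynomially faster than the gradient does. We consider two-layer tanh networks with both layers trained, for regression on equispaced points of a circle and for physics-informed neural networks (PINNs) on a disk. Let $\lambda_0$ be the smallest eigenvalue of the limiting Gram matrix. If its memory is short relative to the resampling period, single-sample Adam fits arbitrary bounded targets to any fixed accuracy in $\lambda_0^{-\alpha+o(1)}$ iterations, where $\alpha=2^{-2/3}=0.629\ldots$. A matching lower bound shows that this exponent is exact. Gradient descent, stochastic gradient descent, and full-batch Adam with the same hyperparameters all need at least $\lambda_0^{-1+o(1)}$ iterations. The separation occurs although Adam's normalized preconditioner tends to the identity, uniformly over the run. For independent sampling and arbitrary fixed momentum parameters, we also construct a problem on which the bias gives a quadratic speedup.

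## 1 Introduction

Neural tangent kernel (NTK) analyses measure the difficulty of training by the smallest eigenvalue $\lambda_0$ of a limiting Gram matrix [3, 5]. Gao [4] recently brought Adam [8] into this theory, for two-layer tanh regression and for PINNs [15] solving the Poisson equation. To reach a fixed accuracy, those guarantees require about $\lambda_0^{-1}$ iterations with full batches and about $\lambda_0^{-2}$ with single samples. They improve as the batch grows, and they show no advantage over stochastic gradient descent (SGD).

A central difficulty in [4] is the *normalization bias*, caused by the dependence of the preconditioner on the current sample. At batch size one, it is suppressed by taking $1-\beta_2$ of order at most $\lambda_0$. Elsewhere, this dependence is known to cause divergence or convergence to a wrong point [2, 16, 21]. We ask whether it can instead be useful. *Can the normalization bias train the network faster than $\lambda_0$ allows, and by how much?*

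Advantages of Adam and sign methods have been established for nearly diagonal quadratics [1], imbalanced token frequencies [9], and power-law regression models [7, 18]. Those gains rely on a substantial rescaling of the gradient. Our mechanism works with a preconditioner arbitrarily close to the identity, and it disappears with full batches. In contrast, the advantage observed on transformers grows with the batch size [10].

We build on several earlier ideas. Malladi et al. [12] associated an asymmetric kernel with sign descent, and Yang and Littwin [20] described infinitely wide Adam by a nonlinear operator. Nonlinear effects of reusing samples are known to help in feature learning [11]. The tanh spectrum has been estimated through Hermite expansions [13, 14], and PINN Gram eigenvalues for rectified power activations are bounded in [6]. Our last-iterate argument adapts that of Shamir and Zhang [17]. To our knowledge, the acceleration below and its exponent are new.

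Our contributions are the following.

1. For regression on the circle, single-sample Adam needs $\lambda_0^{-\alpha+o(1)}$ iterations, and width $\lambda_0^{-2\alpha+o(1)}$ suffices, where $\alpha=2^{-2/3}$. At this batch size, both exponents equal $2$ in [4].
2. We prove that the iteration exponent is exact, and that SGD and full-batch Adam need at least $\lambda_0^{-1+o(1)}$ iterations.
3. For every fixed $(\beta_1,\beta_2)$ and independent sampling, we give a problem that Adam solves in about $\lambda_0^{-1/2}$ iterations.
4. We extend the first two results to Poisson PINNs with separate interior and boundary sampling.

**Notation.** Throughout, $\alpha=2^{-2/3}$. The letters $C,c$ denote positive universal constants unless stated otherwise. Given a parameter $\Lambda\ge2$, we write $a\lessapprox b$ if $a\le\Lambda^Cb$, and $a\approx b$ if also $b\lessapprox a$. Products, roots and absolute values of vectors are coordinatewise.

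## 2 Training Time of Adam for Regression

We use the model of [4] with inputs $x\in\mathbb R^2$:
$$u_\theta(x)=\frac1{\sqrt m}\sum_{\nu=1}^m a_\nu\sigma(w_\nu^\top\tilde x),\qquad \sigma=\tanh,\qquad \tilde x=(x,1)/\sqrt2 .$$
All neurons $\omega_\nu=(a_\nu,w_\nu)$ are trained. They start from independent $a_\nu\sim\mathrm{Unif}\{\pm1\}$ and $w_\nu\sim\mathcal N(0,I_3)$.

Given gradient estimates $g^{(t)}$ and $\beta_1,\beta_2\in[0,1)$, let
$$\hat s^{(t)}=\sum_{k=0}^t\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^{t+1}}g^{(k)},\qquad \hat v^{(t)}=\sum_{k=0}^t\frac{(1-\beta_2)\beta_2^{t-k}}{1-\beta_2^{t+1}}(g^{(k)})^2 .$$
Adam with damping $\epsilon=\bar\epsilon/\sqrt m$ and stepsize $\bar\eta\epsilon$ is the iteration
$$\theta^{(t+1)}=\theta^{(t)}-\bar\eta P^{(t)}\hat s^{(t)},\qquad P^{(t)}=\operatorname{diag}\Big(1+\sqrt{m\hat v^{(t)}}/\bar\epsilon\Big)^{-1}.$$

For even $n$, let $z_j=(\cos\vartheta_j,\sin\vartheta_j)$ with $\vartheta_j=2\pi j/n$. For targets $y_j\in[-1,1]$, the loss is
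$$L(\theta)=\frac1{2n}\sum_{j=1}^n(u_\theta(z_j)-y_j)^2 .$$
Let $\lambda_0$ be the smallest eigenvalue of the matrix with entries $n^{-1}\mathbb E[\nabla_\theta u_{\theta^{(0)}}(z_i)^\top\nabla_\theta u_{\theta^{(0)}}(z_j)]$. Fix any $\Lambda\ge n$.

**Lemma 1 (Size of $\lambda_0$).** *We have $\lambda_0\le1$ and $\lambda_0\approx\exp(-3(\pi n/4)^{2/3})$.*

The proof is in Appendix A. For $\Lambda=n$, powers of $\Lambda$ are therefore polylogarithmic in $1/\lambda_0$.

### 2.1 Acceleration of Stochastic Adam

*Single-sample Adam with period $\tau$* draws an independent uniform index every $\tau$ iterations, and uses the gradient of that sample until the next draw. The moments are never reset. The case $\tau=1$ is the sampling scheme of [4], and periodic resampling is common for PINNs [19]. The ratio of Adam's memory to the period is
$$\chi=\frac1\tau\left(\frac{\beta_1}{1-\beta_1}+\frac{\sqrt{\beta_2}}{1-\sqrt{\beta_2}}\right).$$

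**Theorem 1 (Upper bound).** *There is a universal $C$ with the following property. Consider single-sample Adam with period $\tau$, and assume*
$$\bar\epsilon\ge\Lambda^C,\qquad \chi\le\bar\epsilon^{-6},\qquad 0<\bar\eta\tau\le\bar\epsilon^{-30},\qquad \bar\epsilon^{20}\lambda_0^{-2\alpha}\le m\le e^\Lambda .$$
*Let $T$ be the least multiple of $\tau$ with $\bar\eta T\ge\bar\epsilon^2\lambda_0^{-\alpha}$. With probability at least $1-1/\Lambda$,*
$$L(\theta^{(T)})\le\bar\epsilon^{-1/2},\qquad \max_{t<T}\|P^{(t)}-I\|\le\bar\epsilon^{-1/2}.$$

*Proof sketch.* Appendix B contains the full proof. With short memory, a rescaled gradient coordinate $G$ produces an update close to $G-G|G|/\bar\epsilon$. The linear term gives the NTK. The quadratic term gives a second kernel,
$$-\mathbb E\big[\sigma(w^\top\tilde z_i)\,(\sigma|\sigma|)(w^\top\tilde z_j)\big],$$
which acts on the signed squares of the residuals.

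A neuron of slope $\rho$ has Gaussian weight $e^{-\rho^2}$, and its $k$-th Fourier coefficient is about $e^{-\pi k/(2\rho)}$. The NTK contains this coefficient twice. The second kernel contains it only once, because $\sigma|\sigma|$ is not smooth. Optimizing over $\rho$ gives eigenvalues $e^{-3(\pi k/2)^{2/3}}$ and $e^{-3(\pi k/4)^{2/3}}$, whose logarithms have ratio $\alpha$. The second kernel is also positive at high frequencies.

In the metric defined by this kernel, the residuals approximately follow SGD on a convex function with a quadratic and a cubic part. A last-iterate argument gives both stability and the rate. ∎

**Discussion.** Fix any $\beta_1,\beta_2$ and take $\Lambda=n$. We may choose $\bar\epsilon$, $\tau$ and $1/\bar\eta$ polynomial in $n$. The loss then tends to zero after $\lambda_0^{-\alpha}\operatorname{polylog}(1/\lambda_0)$ iterations. If $\beta_1\le\bar\epsilon^{-7}$ and $\beta_2\le\bar\epsilon^{-14}$, we may take $\tau=1$.

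The polynomial factors are large, so the improvement is asymptotic. The results of [4] remain stronger in other respects: they cover arbitrary distinct inputs and give geometric decay to zero.

### 2.2 Lower Bounds

**Theorem 2 (Lower bounds).** *There is a universal $C$ with the following property. Let $y_j=(-1)^j$, $\lambda_0\le\Lambda^{-C}$ and $\Lambda^C\lambda_0^{-4}\le m\le e^\Lambda$. In each case below, with probability at least $1-1/\Lambda$ over the initialization, every $T$ with $L(\theta^{(T)})\le1/8$ satisfies the stated bound.*

1. *For Adam with $\beta_1\le\beta_2$, any $\bar\epsilon,\bar\eta>0$ and any sequence of minibatches,*
$$\bar\eta\bar\epsilon T\gtrapprox\sqrt{1-\beta_2}\,\lambda_0^{-\alpha}.$$
2. *For the iteration $\theta^{(t+1)}=\theta^{(t)}-\bar\eta g^{(t)}$ with $\bar\eta\le1/C$ and any sequence of minibatches, including full batches, $\bar\eta T\gtrapprox\lambda_0^{-1}$.*
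3. *For full-batch Adam with any $\beta_1,\beta_2$, with $\bar\epsilon\ge\Lambda^C$ and $\bar\eta\le(1-\beta_1)/C$, $\bar\eta T\gtrapprox\lambda_0^{-1}$.*

*Proof sketch.* The highest Fourier coefficient of the output must change by a constant. Its gradient has $\ell^1$ norm at most about $\sqrt m\,\lambda_0^\alpha$, which limits every method with bounded coordinate steps. Its $\ell^2$ norm is about $\sqrt{\lambda_0}$. Combining this with an energy inequality gives the other two bounds. See Appendix C. ∎

**Discussion.** By part 1, when $\beta_1\le\beta_2$ are fixed, no batch size or sampling scheme improves the exponent $\alpha$ as long as $\bar\eta\bar\epsilon\le\lambda_0^{-o(1)}$. The hyperparameters of Theorem 1 satisfy part 3. Hence replacing one sample by the full batch, with nothing else changed, increases the number of *iterations* by a factor of at least $\lambda_0^{-(1-\alpha)+o(1)}$. Part 2 shows that holding samples does not itself explain the gain.

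These bounds do not exclude faster training by second-order methods, or by heavy-ball tunings in which $\bar\eta$ is a positive power of $1/\lambda_0$.

### 2.3 Independent Sampling with Arbitrary Momentum

The bias can also accelerate training when the memory is long.

**Theorem 3 (Arbitrary momentum).** *There are a point $x_0$ with $\|x_0\|=1/2$ and unit vectors $\xi_1,\xi_2,\xi_3$ with the following property. Consider regression with inputs $x_0+\varrho\xi_j$ and targets $y=(1,-\frac12,-\frac12)$. Its limiting Gram matrix satisfies $\lambda_0\le C\varrho^2$.*

*Fix $\beta_1,\beta_2\in[0,1)$ and $\delta\in(0,1)$. Run single-sample Adam with $\tau=1$, $\bar\epsilon=\log(1/\varrho)$ and $\bar\eta=\bar\epsilon^{-6}$. For all sufficiently small $\varrho>0$, there is $T\le C(\beta_1,\beta_2,\delta)\,\varrho^{-1}\log^7(1/\varrho)$ such that*
$$\liminf_{m\to\infty}\mathbb P\big(L(\theta^{(T)})\le\delta\big)\ge1-\delta .$$

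*Proof sketch.* The mean residual quickly becomes small, leaving a skewed residual close to $-y$. The gradient reduces it at a rate of order $\varrho^2$. The bias moves it at a rate of order $\varrho/\bar\epsilon$, and the orientation of the triangle makes this motion point toward zero. See Appendix D. ∎

**Discussion.** This result covers $(\beta_1,\beta_2)=(0.9,0.999)$. For comparison, consider SGD with $\bar\eta\le1$ in the same infinite-width limit. Its mean residual is $-(I-\bar\eta K)^ty$, where $K$ is the Gram matrix. Appendix D shows that $y^\top Ky\le C\varrho^2$. The expected loss of SGD is therefore at least $\frac14-C\bar\eta t\varrho^2$, so Adam's speedup is quadratic up to logarithms.

## 3 Training Time of Adam for PINNs

Consider $\Delta u=f$ on the unit disk, with $|f|\le1$ and boundary values $y_j$ at the points $z_j$. The interior points $x_1,\dots,x_p$ are arbitrary, subject to
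$$\|x_i\|\le1-h,\qquad \|x_i-x_j\|\ge h\quad(i\ne j),$$
for some $h\in(0,1]$. The loss is
$$L(\theta)=\frac1{2p}\sum_{i=1}^p(\Delta u_\theta(x_i)-f(x_i))^2+\frac1{2n}\sum_{j=1}^n(u_\theta(z_j)-y_j)^2 .$$
As in [4], $\lambda_0$ now refers to the Gram matrix of all residuals, normalized by $p^{-1/2}$ and $n^{-1/2}$ respectively. A minibatch gradient is the sum of an interior average and a boundary average. Single-sample Adam draws one index from each group, independently, every $\tau$ iterations.

**Theorem 4 (Poisson PINN).** *If $\Lambda\ge\max\{n,(2/h)^{1/h}\}$, then Lemma 1 and Theorems 1 and 2 hold for this loss.*

*Proof sketch.* Appendices A–C are written in this generality. The interior points destroy rotational symmetry. We construct kernel functions that vanish on the circle and whose Laplacians nearly isolate one interior point. They show that the Gram form controls the interior residuals with a constant independent of $n$. The coupling to high boundary frequencies is then a small relative error. ∎

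**Discussion.** If $h\ge n^{-c}$ with $c<2/3$, we can take $\Lambda=\lambda_0^{-o(1)}$. This permits nearly $n^{4/3}$ interior points. Table 1 summarizes the bounds in this range.

| Method | Sufficient width | Sufficient iterations | Necessary iterations |
|---|---|---|---|
| Gradient descent | $\lambda_0^{-2}$ [4] | $\lambda_0^{-1}$ [4] | $\lambda_0^{-1}$ |
| Single-sample SGD | $\lambda_0^{-2}$ [4] | $\lambda_0^{-2}$ [4] | $\lambda_0^{-1}$ |
| Full-batch Adam | $\lambda_0^{-2}$ [4] | $\lambda_0^{-1}$ [4] | $\lambda_0^{-1}$ |
| Single-sample Adam, $\beta_2$ near $1$ | $\lambda_0^{-2}$ [4] | $\lambda_0^{-2}$ [4] | – |
| Single-sample Adam, small $\chi$ | $\lambda_0^{-2\alpha}$ | $\lambda_0^{-\alpha}$ | $\lambda_0^{-\alpha}$ |

*Table 1. Bounds for fixed accuracy, up to factors $\lambda_0^{o(1)}$. Entries without a citation are from Theorem 4. The last column assumes the widths and stepsizes discussed in Section 2.2.*

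## 4 Conclusion

The smallest NTK eigenvalue does not set the speed limit of stochastic Adam, even when the weights barely move and the preconditioner is almost the identity. The normalization bias supplies a rougher kernel, which lowers the training-time exponent from $1$ to $2^{-2/3}$ on the circle and the disk. We have not determined the exponent for irregular boundary points or intermediate batch sizes. The exponent on the circle for $\tau=1$ and fixed $\beta_2>0$ also remains open.

## Appendix A. Auxiliary Lemmas

Appendices A–C treat the PINN loss. Regression is the case with no interior points.

Let $\mathcal P$ and $\mathcal C$ index the interior and circle points. Let $r$ be the vector of unnormalized residuals, with parts $r_{\mathcal P}$ and $r_{\mathcal C}$. We use the inner product
$$\langle r,r'\rangle=\frac1p\sum_{i\in\mathcal P}r_ir_i'+\frac1n\sum_{j\in\mathcal C}r_jr_j',$$
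so that $L=\frac12\|r\|^2$. Since $p\le Ch^{-2}\lessapprox1$, we have $\|r\|\approx\|r\|_\infty$. For $-n/2<k\le n/2$, put $\hat r(k)=n^{-1}\sum_{j\in\mathcal C}r_je^{-\mathrm ik\vartheta_j}$. Define
$$\ell_k=e^{-3(\pi|k|/2)^{2/3}},\qquad \mu_k=e^{-3(\pi|k|/4)^{2/3}}=\ell_k^\alpha .$$

The features are $\phi_j(\omega)=\nabla_\omega[a\sigma(w^\top\tilde z_j)]$ for $j\in\mathcal C$, and $\phi_i(\omega)=\nabla_\omega[a\Delta_x\sigma(w^\top\tilde x)|_{x=x_i}]$ for $i\in\mathcal P$. Set $\Sigma r=p^{-1}\sum_{\mathcal P}r_i\phi_i+n^{-1}\sum_{\mathcal C}r_j\phi_j$ and
$$(Kr)_i=\mathbb E[\phi_i^\top\Sigma r],\qquad (Br)_i=-\frac1n\sum_{j\in\mathcal C}\mathbb E\big[\phi_i^\top(\phi_j|\phi_j|)\big]r_j .$$
Both operators have norm at most $C$. The operator $K$ is self-adjoint, its least eigenvalue is $\lambda_0$, and $\langle r,Kr\rangle=\mathbb E\|\Sigma r\|^2$.

Call $g(\omega,x)$ *admissible* if it is an entry of a feature at the input $x$, a first $\omega$-derivative of such an entry, $\sigma'(w^\top\tilde x)$, or $\sigma'(w^\top\tilde x)^2$. Each is a fixed polynomial in $a$, $w$, $\tilde x$ and $\sigma(w^\top\tilde x)$.

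**Lemma 2 (Fourier decay of one neuron).** *For $k\ge1$ there are functions $D_k(w)$ with*
$$\mathbb ED_k\le Ck^C\mu_k,\qquad \mathbb ED_k^2\le Ck^C\ell_k,$$
*and the following property. Let $g$ be admissible, $t\in[0,1]$, $|a'|\le2$ and $\|w'-w\|\le1/k$. Then the Fourier coefficients $g[q]$ of $\vartheta\mapsto g(\omega',t(\cos\vartheta,\sin\vartheta))$ satisfy $\sum_{|q|\ge k}|g[q]|\le D_k(w)$.*

*Proof.* Put $\rho=\|(w_1,w_2)\|/\sqrt2$ and $\bar\rho=\max\{\rho,k^{1/3}/4\}$. Define
$$\xi=\frac{\pi k}{2(k+1)(\bar\rho+1/k)}\le2\pi k^{-1/3},\qquad \upsilon=\operatorname{arsinh}\xi .$$
On the strip $|\operatorname{Im}\vartheta|\le\upsilon$ we have $|\operatorname{Im}w'^\top\tilde x|\le\frac\pi2\frac k{k+1}$, and hence $|\sigma(w'^\top\tilde x)|\le Ck$. Shifting the contour gives
$$|g[q]|\le Ck^C(1+\|w\|)^Ce^{-|q|\upsilon}.$$
Moreover, $k\upsilon\ge k\xi-k\xi^3/6\ge\pi k/(2\bar\rho)-C$ and $(1-e^{-\upsilon})^{-1}\le C(1+\bar\rho)$. We may therefore take
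$$D_k(w)=Ck^C(1+\|w\|)^Ce^{-\pi k/(2\bar\rho)}.$$

The variable $\rho$ has density $2\rho e^{-\rho^2}$ and is independent of $w_3$. For $j=1,2$,
$$\rho^2+\frac{j\pi k}{2\bar\rho}\ge3(j\pi k/4)^{2/3}.$$
This follows from the AM–GM inequality if $\bar\rho=\rho$, and by substitution otherwise. Integrating over $\rho\le4k$ gives the two moment bounds. The region $\rho>4k$ contributes at most $Ck^Ce^{-8k^2}$. ∎

The $k$-th discrete Fourier coefficient of a function is the sum of its continuous coefficients over $q\equiv k\pmod n$. All these $q$ satisfy $|q|\ge|k|$. Thus $D_{|k|}$ also bounds discrete coefficients.

**Lemma 3 (The two spectra).** *There are a universal $k_*$ and real numbers $\kappa_k,b_k\in[-1,1]$, even in $k$, such that $\kappa_k\approx\ell_k$ for all $k$, $b_k\approx\mu_k$ for $|k|\ge k_*$, and*
$$|\widehat{Kr}(k)-\kappa_k\hat r(k)|\lessapprox\ell_k\|r_{\mathcal P}\|,\qquad |\widehat{Br}(k)-b_k\hat r(k)|\lessapprox\ell_k\|r\|. \tag{1}$$

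*Proof.* Write $\varpi=\sigma|\sigma|$. Let $\kappa_k$ and $b_k$ be the eigenvalues of the symmetric circulant matrices
$$n^{-1}\mathbb E[\phi_i^\top\phi_j],\qquad -n^{-1}\mathbb E[\sigma(w^\top\tilde z_i)\varpi(w^\top\tilde z_j)],\qquad i,j\in\mathcal C.$$
They lie in $[-1,1]$ because $\sigma^2+\sigma'^2\le1$.

*Upper bounds.* Lemma 2 gives $|b_k|\lessapprox\mu_k$. Next, consider a kernel $\sum_l\mathbb E[g_l(\omega,x)g_l^*(\omega,x')]$ with at most four terms and admissible factors. Suppose it is invariant under simultaneous rotations of $x$ and $x'$. Its $q$-th angular coefficient in $x$ then has modulus
$$\Big|\sum_l\mathbb E\,g_l[q]\,g_l^*[-q]\Big|\le C(1+|q|)^C\ell_q,$$
by Cauchy–Schwarz and Lemma 2. The sum of these bounds over $|q|\ge|k|-1$ is $\lessapprox\ell_k$. Applied to $\mathbb E[\phi_i^\top\phi_j]$, this gives $\kappa_k\lessapprox\ell_k$ and the first part of (1).

For $i,j\in\mathcal C$, the hidden-weight part of the kernel of $B$ is
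$$-\tilde z_i^\top(\tilde z_j|\tilde z_j|)\;\mathbb E[\sigma'(w^\top\tilde z_i)\sigma'(w^\top\tilde z_j)^2].$$
The expectation is an invariant kernel, and the factor $\tilde z_i$ shifts frequencies by at most one. This gives the second part of (1).

*Hermite coefficients.* Let $F_q=\mathbb E[F(Z)\mathrm{He}_q(Z)]/\sqrt{q!}$ for standard normal $Z$. Then $F_q=(F')_{q-1}/\sqrt q$ for Lipschitz $F$. Both $\sigma_q$ and $\varpi_q$ vanish for even $q$. From
$$\sigma'(s)=\int_{\mathbb R}\frac{\xi e^{\mathrm i\xi s}}{2\sinh(\pi\xi/2)}\,d\xi \tag{2}$$
we obtain, for odd $q$,
$$(-1)^{(q-1)/2}\sigma_q=\frac1{\sqrt{q!}}\int_0^\infty\frac{\xi^qe^{-\xi^2/2}}{\sinh(\pi\xi/2)}\,d\xi\ge cq^{-1/4}e^{-\pi\sqrt q/2}.$$
The inequality follows by restricting to $[\sqrt q,\sqrt q+1]$ and using Stirling's formula.

Next, $\varpi''=2\operatorname{sign}+\varpi^\circ$, where $\varpi^\circ$ has a bounded Lipschitz derivative. Thus $\varpi^\circ_q=O(1/q)$. For odd $q$,
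$$\operatorname{sign}_q=(-1)^{(q-1)/2}\sqrt{2/\pi}\,(q-2)!!/\sqrt{q!},$$
which has modulus of order $q^{-3/4}$. Since $\varpi_q=(\varpi'')_{q-2}/\sqrt{q(q-1)}$, the signs of $\varpi_q$ and $\sigma_q$ are eventually opposite. Hence
$$-\sigma_q\varpi_q\ge cq^{-2}e^{-\pi\sqrt q/2}\qquad\text{for odd }q\ge k_* .$$

*Lower bounds.* The $\tilde z_j$ are unit vectors with $\tilde z_i^\top\tilde z_j=\cos^2((\vartheta_i-\vartheta_j)/2)$. The hidden-weight part of $K$ is positive semidefinite. Mehler's formula therefore gives
$$\kappa_k\ge\sum_q\sigma_q^2c_{q,k},\qquad b_k=-\sum_q\sigma_q\varpi_qc_{q,k},\qquad c_{q,k}=4^{-q}\sum_{l\equiv k\ (\mathrm{mod}\ n)}\binom{2q}{q+l}.$$
Here $c_{q,k}=0$ for $q<|k|$, so every term of $b_k$ is nonnegative when $|k|\ge k_*$. For $q\ge\max\{1,|k|\}$, the entropy bound for binomial coefficients gives
$$c_{q,k}\ge(2q+1)^{-1}\exp(-k^2/q-k^4/q^3).$$
For $\varsigma\in\{\pi,\pi/2\}$, take the least odd $q\ge\max\{|k|,(2k^2/\varsigma)^{2/3}\}$. Then
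$$\varsigma\sqrt q+k^2/q+k^4/q^3\le3(\varsigma|k|/2)^{2/3}+C.$$
Keeping this single term gives $\kappa_k\gtrapprox\ell_k$ for $\varsigma=\pi$, and $b_k\gtrapprox\mu_k$ for $\varsigma=\pi/2$. ∎

**Lemma 4 (Interior residuals).** *For every $r$,*
$$\|r_{\mathcal P}\|^2+\sum_k\ell_k|\hat r(k)|^2\lessapprox\langle r,Kr\rangle .$$

*Proof.* Choose $i\in\mathcal P$ maximizing $|r_i|$. Let $Q$ be the homogeneous polynomial of degree five on $\mathbb R^3$ with $Q(\tilde x)=(1-\|x\|^2)\|x-x_i\|^2$. Let $\varphi$ be the density of $w$, and let $R=C_1h^{-1}\log(2/h)$ with $C_1$ large. Define
$$\Theta(w)=\varphi(w)^{-1}Q(-\nabla_w)\big[\varphi(w)e^{-\mathrm iRw^\top\tilde x_i}\big].$$
Then $\mathbb E|\Theta|^2\le CR^{10}$. Integration by parts and (2) give
$$\Upsilon(x):=\mathbb E[\Theta\,\sigma(w^\top\tilde x)]=Q(\tilde x)\int_{\mathbb R}\frac{\xi^5e^{-\|\xi\tilde x-R\tilde x_i\|^2/2}}{2\sinh(\pi\xi/2)}\,d\xi .$$
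This function vanishes on the circle. Its Laplacian at $x_i$ equals $4(1-\|x_i\|^2)$ times the integral. The integrand is nonnegative, so $\Delta\Upsilon(x_i)\ge che^{-\pi R/2}$.

For another interior point $x_j$, we have $Rh\le\|\xi x_j-Rx_i\|+|\xi-R|$. It follows that
$$\tfrac12\|\xi\tilde x_j-R\tilde x_i\|^2\ge\tfrac1{12}\big(R^2h^2+(\xi-R)^2\big).$$
Differentiating under the integral and using $e^{-\pi|\xi|/2}\le e^{-\pi R/2}e^{\pi|\xi-R|/2}$, we get
$$|\Delta\Upsilon(x_j)|\le CR^Ce^{-\pi R/2}e^{-R^2h^2/12}.$$
For large $C_1$, the sum of these at most $Ch^{-2}$ terms is at most $\Delta\Upsilon(x_i)/2$. Writing $(\Sigma r)_1$ for the output-weight coordinate, we obtain
$$\frac{ch}pe^{-\pi R/2}|r_i|\le\Big|\frac1p\sum_{j\in\mathcal P}r_j\Delta\Upsilon(x_j)\Big|=\big|\mathbb E[\Theta\,(\Sigma r)_1]\big|\le CR^5\langle r,Kr\rangle^{1/2}.$$
Since $e^R\lessapprox1$, this bounds $\|r_{\mathcal P}\|$. Finally,
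$$\sum_k\kappa_k|\hat r(k)|^2=\langle r_{\mathcal C},Kr_{\mathcal C}\rangle\le2\langle r,Kr\rangle+C\|r_{\mathcal P}\|^2,$$
and Lemma 3 completes the proof. ∎

*Proof of Lemma 1.* Testing $K$ on the alternating circle vector gives $\lambda_0\le\kappa_{n/2}$. Lemma 4 gives $\ell_{n/2}\lessapprox\lambda_0$. Now apply Lemma 3. ∎

In particular, $\mu_{n/2}\approx\lambda_0^\alpha$.

**The initialization event.** If $m\le e^\Lambda$, the following hold together with probability at least $1-1/(2\Lambda)$.

- (a) $\max_\nu\|w_\nu^{(0)}\|\lessapprox1$ and $\|r^{(0)}\|\lessapprox1$.
- (b) $m^{-1}\sum_\nu D_k(w_\nu^{(0)})\lessapprox\mu_k$ for $1\le k\le n/2$.
- (c) For all $i,j$, the neuron averages of $\phi_i^\top\phi_j$ and $\phi_i^\top(\phi_j|\phi_j|)$ differ from their expectations by $\lessapprox m^{-1/2}$.

The bound on the weights follows from Gaussian tails. The others follow from the Markov and Chebyshev inequalities, with a union bound over $\lessapprox1$ events. We work on this event in Appendices B and C.

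## Appendix B. Proof of Theorem 1

The constant in the hypothesis $\bar\epsilon\ge\Lambda^C$ is chosen last, and no exponent hidden in $\lessapprox$ depends on it. A bound $\lessapprox\bar\epsilon^{s}$ can therefore be replaced by $\le\bar\epsilon^{s'}$ for any fixed $s'>s$.

### B.1 Key Lemmas

Call a frequency $k$ *high* if $\ell_k\le\Lambda^{-C_0}$, where $C_0$ is a large universal constant. High frequencies then satisfy $|k|\ge k_*$. Let $\Pi$ be the orthogonal projection onto the high circle modes.

Let $H$ multiply each high mode $k$ by $b_k$ and act as the identity on $\ker\Pi$. It is positive definite, and
$$\|H\|\le1,\qquad \|H^{-1}\|\lessapprox\lambda_0^{-\alpha},\qquad \|H^{-1}e\|\lessapprox\|e\|+\max_{k\text{ high}}\frac{|\hat e(k)|}{\mu_k}. \tag{3}$$
Define $A=H^{-1}\Pi K\Pi+(I-\Pi)K(I-\Pi)$. This operator is self-adjoint and positive definite, with $\|A\|\lessapprox1$. Write $|r|_A^2=\langle r,Ar\rangle$.

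**Lemma 5 (Approximate gradient structure).** *If $C_0$ is large enough, then for all $r,r'$ we have $\|r_{\mathcal P}\|\lessapprox|r|_A$ and*
$$|\langle r',H^{-1}Kr-Ar\rangle|\le\Lambda^{-13}|r'|_A|r|_A,\qquad |\langle r',H^{-1}Br-r\rangle|\lessapprox|r'|_A\|r\| .$$

*Proof.* Lemma 4 applied to $(I-\Pi)r$, together with Lemma 3, gives
$$\|r_{\mathcal P}\|\lessapprox|r|_A,\qquad |\hat r(k)|\lessapprox\sqrt{\mu_k/\ell_k}\,|r|_A\quad(k\text{ high}). \tag{4}$$
The hidden exponents here do not depend on $C_0$.

The first inner product in the lemma equals
$$\langle H^{-1}\Pi r',K(I-\Pi)r\rangle+\langle K(I-\Pi)r',\Pi r\rangle.$$
By (1) and (4), its modulus is $\lessapprox\max_{k\text{ high}}\sqrt{\ell_k/\mu_k}\,|r'|_A|r|_A$. The maximum is at most $\Lambda^{-C_0(1-\alpha)/2}$. We fix $C_0$ large enough to obtain the first estimate.

Lemma 4 now also gives $\|(I-\Pi)r'\|\lessapprox|r'|_A$. This bounds the contribution of $\ker\Pi$ to the second inner product. By (1) and (4), each high mode contributes $\lessapprox|\hat r'(k)|(\ell_k/\mu_k)\|r\|\lessapprox|r'|_A\|r\|$. ∎

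Let $\psi(r)=r_{\mathcal C}|r_{\mathcal C}|$, and define
$$\Phi(r)=\frac12|r|_A^2+\frac1{3\bar\epsilon n}\sum_{j\in\mathcal C}|r_j|^3,\qquad \bar d(r)=Kr+\bar\epsilon^{-1}B\psi(r).$$
The function $\Phi$ is convex, with gradient $Ar+\psi(r)/\bar\epsilon$. By Lemma 5,
$$\Phi(r)\le\bar\epsilon\quad\Longrightarrow\quad\|r\|\lessapprox(\bar\epsilon\Phi(r))^{1/3}\le\bar\epsilon^{2/3}. \tag{5}$$

Divide the run into $N=T/\tau$ blocks, and put $\gamma=\bar\eta\tau$. Then $\gamma N\le2\bar\epsilon^2\lambda_0^{-\alpha}$. Let $r^{[u]}$ be the residual at the start of block $u$, and write $\Phi_u=\Phi(r^{[u]})$. Let $U$ be the first $u\le N$ with $\Phi_u>\bar\epsilon$, or $U=N$ if there is none.

**Lemma 6 (One block of Adam).** *For $u<U$,*
$$r^{[u+1]}=r^{[u]}-\gamma(d^{[u]}+e^{[u]}),$$
*where $d^{[u]}$ has conditional mean $\bar d(r^{[u]})$ given the earlier blocks. For every value of the sampled indices, $\|H^{-1}d^{[u]}\|\le\bar\epsilon$, $\|H^{-1}e^{[u]}\|\le\bar\epsilon$, and*
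$$\|H^{-1}e^{[u]}\|\lessapprox\bar\epsilon^{-1}\|r^{[u]}_{\mathcal P}\|\|r^{[u]}\|+\bar\epsilon^{-2}\|r^{[u]}\|^3+\bar\epsilon^{-5}. \tag{6}$$

*Proof.* Put $G=\sqrt m\,g$, $S=\sqrt m\,\hat s$, $V=m\hat v$ and $F=S/(1+\sqrt V/\bar\epsilon)$. The Adam step is $-\bar\eta F/\sqrt m$. Define
$$(\mathcal J_\theta F)_i=\frac1m\sum_\nu\phi_i(\omega_\nu)^\top F_\nu .$$
A step changes $r$ by $-\bar\eta$ times the average of $\mathcal J_\theta F$ along the update segment.

Suppose every neuron is within $\varkappa\le1/n$ of its initial value. Lemma 2, (a), (b) and (3) give, for every vector $F$,
$$\|H^{-1}\mathcal J_\theta F\|\lessapprox\|F\|_\infty,\qquad \|H^{-1}(\mathcal J_\theta-\mathcal J_{\theta^{(0)}})F\|\lessapprox\varkappa\|F\|_\infty . \tag{7}$$
For the second bound, apply Lemma 2 to the $\omega$-derivatives of the features.

*Freezing the gradient.* In block $u$, write $r=r^{[u]}$ and let $i_u,j_u$ be the sampled indices. Set
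$$\bar G_\nu=r_{i_u}\phi_{i_u}(\omega_\nu^{(0)})+r_{j_u}\phi_{j_u}(\omega_\nu^{(0)}).$$
By (5), $\|\bar G\|_\infty\lessapprox\bar\epsilon^{2/3}$. We claim that at every iteration $t$ of every block $u<U$,
$$\|G^{(t)}-\bar G\|_\infty\le\bar\epsilon^{-5},\qquad \|G^{(t)}\|_\infty\le\bar\epsilon. \tag{8}$$
Assume this for all earlier iterations. Then all earlier $F$ satisfy $\|F\|_\infty\le\bar\epsilon$. Each neuron has therefore moved by at most $2\bar\eta T\bar\epsilon/\sqrt m\le\bar\epsilon^{-6}$. By (7), the residual has changed within the block by $\lessapprox\gamma\bar\epsilon$. Hence $\|G^{(t)}-\bar G\|_\infty\lessapprox\bar\epsilon^{2/3-6}+\gamma\bar\epsilon$, which proves (8). The movement bound also covers the last update of block $U-1$.

*Removing the memory.* At the $l$-th iteration of a block, a moment with parameter $\beta$ puts weight at most $\beta^l$ on earlier blocks. The triangle inequalities in weighted $\ell^1$ and $\ell^2$ give
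$$|S-\bar G|\le\bar\epsilon^{-5}+2\bar\epsilon\beta_1^l,\qquad \big|\sqrt V-|\bar G|\big|\le\bar\epsilon^{-5}+2\bar\epsilon\beta_2^{l/2}.$$
For $|S|\le\bar\epsilon$, the quantity $F$ is $1$-Lipschitz in each of $S$ and $\sqrt V$. Let $\Psi(G)=G/(1+|G|/\bar\epsilon)$. The block average of $\|F-\Psi(\bar G)\|_\infty$ is at most $2\bar\epsilon^{-5}+2\bar\epsilon\chi\le4\bar\epsilon^{-5}$. By (7),
$$r^{[u+1]}=r-\gamma\big(\mathcal J_{\theta^{(0)}}\Psi(\bar G)+e'\big),\qquad \|H^{-1}e'\|\lessapprox\bar\epsilon^{-5}. \tag{9}$$

*Expanding the nonlinearity.* We have $\big|\Psi(G)-G+G|G|/\bar\epsilon\big|\le|G|^3/\bar\epsilon^2$. Removing the interior sample from $\bar G|\bar G|$ changes it by $\lessapprox\|r_{\mathcal P}\|\|r\|$. By (7), these two replacements produce the first two terms of (6).

Finally, replace the neuron averages by expectations. By (c) and (3), the resulting error, after applying $H^{-1}$, has norm $\lessapprox\lambda_0^{-\alpha}\bar\epsilon m^{-1/2}\le\bar\epsilon^{-9}$. What remains is
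$$d_i^{[u]}=\mathbb E_\omega\Big[\phi_i^\top\big(r_{i_u}\phi_{i_u}+r_{j_u}\phi_{j_u}-\bar\epsilon^{-1}r_{j_u}|r_{j_u}|\,\phi_{j_u}|\phi_{j_u}|\big)\Big].$$
Its mean over the indices is $\bar d(r)$. By (5)–(7) and (9), both $\|H^{-1}e^{[u]}\|$ and $\|H^{-1}d^{[u]}\|$ are $\lessapprox\bar\epsilon^{2/3}$. ∎

**Lemma 7 (Approximate convexity).** *Let $\zeta=\Lambda^{-10}$. If $u<U$ and $\Phi(r^\circ)\le\bar\epsilon$, then*
$$\big\langle r^{[u]}-r^\circ,H^{-1}(\bar d(r^{[u]})+e^{[u]})\big\rangle\ge(1-\zeta)\Phi_u-(1+\zeta)\Phi(r^\circ)-\bar\epsilon^{-3}.$$

*Proof.* Write $r=r^{[u]}$, $r'=r-r^\circ$ and $M=\Phi(r)+\Phi(r^\circ)\le2\bar\epsilon$. Convexity gives $\langle r',\nabla\Phi(r)\rangle\ge\Phi(r)-\Phi(r^\circ)$. By Lemma 5 and (6), the left side of the claim differs from $\langle r',\nabla\Phi(r)\rangle$ by at most
$$\Lambda^{-13}|r'|_A|r|_A+\Lambda^C\left(\frac{|r'|_A\|r\|^2+\|r'\||r|_A\|r\|}{\bar\epsilon}+\frac{\|r'\|\|r\|^3}{\bar\epsilon^2}+\frac{\|r'\|}{\bar\epsilon^5}\right).$$
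Here $|r|_A\le\sqrt{2M}$, $|r'|_A\le2\sqrt M$, and $\|r\|,\|r'\|\lessapprox(\bar\epsilon M)^{1/3}$. The error is therefore at most
$$3\Lambda^{-13}M+\Lambda^CM\big[(M/\bar\epsilon^2)^{1/6}+(M/\bar\epsilon^2)^{1/3}\big]+\bar\epsilon^{-3}\le\zeta M+\bar\epsilon^{-3}.\qquad∎$$

### B.2 Completion of the Proof

**Control of the noise.** Let $W=\lceil\bar\epsilon^{-5}/\gamma\rceil$. Fix $s$ and $r^\circ\in\{0,r^{[s]}\}$. For $u\ge s$, the variables
$$X_u=\mathbf 1_{\{u<U\}}\big\langle r^{[u]}-r^\circ,H^{-1}(d^{[u]}-\bar d(r^{[u]}))\big\rangle$$
are martingale differences bounded by $4\bar\epsilon^2$. If $t-s\ge W$, Azuma's inequality gives
$$\mathbb P\Big(\sum_{s\le u<t}X_u<-(t-s)\bar\epsilon^{-3}\Big)\le e^{-W\bar\epsilon^{-10}/32}\le e^{-\gamma^{-1/2}/32}.$$
There are at most $2N^2$ choices of $(s,t,r^\circ)$. Also $N\le e^\Lambda/\gamma$ and $\gamma^{-1/2}\ge\bar\epsilon^{15}$. With probability at least $1-1/(2\Lambda)$, none of these events occurs. We assume this from now on.

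**Averages over windows.** Write $\|e\|_{H^{-1}}^2=\langle e,H^{-1}e\rangle$. Expand $\|r^{[u+1]}-r^\circ\|_{H^{-1}}^2$ using Lemma 6. The quadratic term is at most $4\gamma^2\bar\epsilon^2$, since $\|H\|\le1$. Summing and applying Lemma 7, we obtain, for $s+W\le t\le U$ and $r^\circ\in\{0,r^{[s]}\}$,
$$\frac1{t-s}\sum_{u=s}^{t-1}\Phi_u\le(1+3\zeta)\Phi(r^\circ)+\frac{\|r^{[s]}-r^\circ\|_{H^{-1}}^2}{\gamma(t-s)}+\bar\epsilon^{-2}. \tag{10}$$
Each block before $U$ moves $r$ by at most $2\gamma\bar\epsilon$, along a segment on which $\|\nabla\Phi\|\le\bar\epsilon$. Consequently,
$$|\Phi_t-\Phi_s|\le\bar\epsilon^{-2}\qquad\text{if }s,t\le U\text{ and }|t-s|\le W. \tag{11}$$

**The last iterate.** We use a dyadic form of the argument in [17]. Fix $W\le t\le U$, and let $l_*$ be the largest integer with $2^{l_*}W\le t$. Since $N/W\le m\le e^\Lambda$, we have $l_*\le2\Lambda$. Let $\bar\Phi_l$ be the average of $\Phi_u$ over $t-2^lW\le u<t$.

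For $1\le l\le l_*$, let $s$ minimize $\Phi_u$ over the first half of this window. Then $\Phi_s\le2\bar\Phi_l-\bar\Phi_{l-1}$. By the choice of $s$ and (10) with $r^\circ=r^{[s]}$,
$$2^{l-1}W(\bar\Phi_{l-1}-\Phi_s)\le\sum_{u=s}^{t-1}(\Phi_u-\Phi_s)\le2^lW(3\zeta\Phi_s+\bar\epsilon^{-2}).$$
Together these inequalities give $\bar\Phi_{l-1}\le(1+6\zeta)\bar\Phi_l+\bar\epsilon^{-2}$. We iterate this bound, using $(1+6\zeta)^{2\Lambda}\le2$. The longest window covers at least half of $[0,t)$, so (11) yields
$$\Phi_t\le\frac4t\sum_{u<t}\Phi_u+5\Lambda\bar\epsilon^{-2}. \tag{12}$$

**Stability and rate.** By (a), $\Phi_0\lessapprox1$. Apply (10) with $s=0$ and $r^\circ=r^{[0]}$. Together with (11) and (12), it gives $\Phi_t\lessapprox1$ for every $t\le U$. In particular $\Phi_U<\bar\epsilon$, so $U=N$.

By (5) and (8), all gradients satisfy $\|G^{(t)}\|_\infty\lessapprox\bar\epsilon^{1/3}$. Thus $\|P^{(t)}-I\|\lessapprox\bar\epsilon^{-2/3}$ for $t<T$.

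Finally, apply (10) with $s=0$, $t=N$ and $r^\circ=0$. By (3) and (12),
$$\Phi_N\lessapprox\frac{\lambda_0^{-\alpha}}{\gamma N}+\bar\epsilon^{-2}\le2\bar\epsilon^{-2}.$$
Then (5) gives $L(\theta^{(T)})\lessapprox\bar\epsilon^{-2/3}$. Both conclusions follow. ∎

## Appendix C. Proof of Theorem 2

The constant in the hypotheses is again chosen last. Let $\mathfrak a(\theta)=n^{-1}\sum_j(-1)^ju_\theta(z_j)$. We have $\mathbb E\,\mathfrak a(\theta^{(0)})^2\le\kappa_{n/2}\lessapprox\lambda_0$. Hence $|\mathfrak a(\theta^{(0)})|\le1/4$, except with probability at most $1/(4\Lambda)$. A loss of at most $1/8$ forces $|\mathfrak a-1|\le1/2$, and so
$$|\mathfrak a(\theta^{(T)})-\mathfrak a(\theta^{(0)})|\ge1/4. \tag{13}$$

Let $\mathcal N$ be the convex set on which every neuron is within $\lambda_0\le1/n$ of its initial value. On $\mathcal N$, (a) gives $\|\nabla^2r_i\|\lessapprox m^{-1/2}$, and thus $\|\nabla r_i(\theta)-\nabla r_i(\theta^{(0)})\|\lessapprox\lambda_0$. Combining this with (c) and Lemma 3 at frequency $n/2$, we get, for $\theta,\theta'\in\mathcal N$ and all $i$,
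$$\|\nabla r_i(\theta)\|\le C,\qquad |\nabla\mathfrak a(\theta')^\top\nabla r_i(\theta)|\lessapprox\lambda_0,\qquad \|\nabla\mathfrak a(\theta)\|^2\lessapprox\lambda_0. \tag{14}$$

**Part 1.** If $\beta_1\le\beta_2$, each first-moment weight is at most $(1-\beta_2)^{-1}$ times the corresponding second-moment weight. Jensen's inequality gives $\hat s^2\le\hat v/(1-\beta_2)$. Every coordinate therefore moves by at most $X/\sqrt m$ in total, where $X=\bar\eta\bar\epsilon T/\sqrt{1-\beta_2}$.

We may assume $X\le\lambda_0^{-\alpha}$, in which case $\theta^{(T)}\in\mathcal N$. By Lemma 2 and (b), $\|\nabla\mathfrak a\|_1\lessapprox\sqrt m\,\mu_{n/2}$ on $\mathcal N$. The left side of (13) is thus $\lessapprox X\lambda_0^\alpha$, which proves the claim.

**Part 2.** We may assume $\bar\eta T\le1/\lambda_0$. Let $\theta^*$ be the point nearest to $\theta^{(0)}$ that solves
$$r_i^{(0)}+\nabla r_i(\theta^{(0)})^\top(\theta^*-\theta^{(0)})=0\qquad\text{for all }i.$$
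By (c), the initial Gram matrix has least eigenvalue at least $\lambda_0/2$. Hence $\theta^*$ exists, and $R^2:=1+\|\theta^*-\theta^{(0)}\|^2\lessapprox1/\lambda_0$.

If $\theta\in\mathcal N$ and $\|\theta-\theta^*\|\le R$, Taylor's theorem gives
$$|\nabla r_i(\theta)^\top(\theta-\theta^*)-r_i(\theta)|\lessapprox R^2/\sqrt m .$$
By the width condition, the left side is at most $\lambda_0/2$.

Let $Y_t$ be the sum of the interior and boundary minibatch means of the squared residuals. If $\theta^{(t)}$ is such a point, then
$$(g^{(t)})^\top(\theta^{(t)}-\theta^*)\ge\tfrac34Y_t-\tfrac12\lambda_0^2,\qquad \|g^{(t)}\|^2\le CY_t .$$
For $\bar\eta$ below a universal constant, it follows that
$$\|\theta^{(t+1)}-\theta^*\|^2\le\|\theta^{(t)}-\theta^*\|^2-\bar\eta Y_t+\bar\eta\lambda_0^2 .$$

Suppose that all iterates through time $t<T$ lie in $\mathcal N$ and within $R$ of $\theta^*$. Summing gives $\|\theta^{(t+1)}-\theta^*\|^2+\bar\eta\sum_{k\le t}Y_k\le R^2$. By Cauchy–Schwarz,
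$$\bar\eta\sum_{k\le t}\sqrt{Y_k}\le R\sqrt{\bar\eta T}.$$
Each neuron has then moved by $\lessapprox R\sqrt{\bar\eta T/m}\lessapprox\lambda_0^{-1}m^{-1/2}$. Thus $\theta^{(t+1)}\in\mathcal N$, which closes the induction.

By (14), the left side of (13) is $\lessapprox\lambda_0R\sqrt{\bar\eta T}\lessapprox\sqrt{\lambda_0\bar\eta T}$. This proves the claim.

**Part 3.** Our hypotheses imply those of [4, Theorems 1 and 3] with $\delta=1/(4\Lambda)$. The proofs of those theorems [4, Appendices B and D] show that, with probability at least $1-\delta$,
$$\sum_t\|\theta^{(t+1)}-\theta^{(t)}\|^2\le8\bar\eta L(\theta^{(0)}),$$
$$\sum_t\max_\nu\|\omega_\nu^{(t+1)}-\omega_\nu^{(t)}\|\le\frac C{\lambda_0}\log\Big(\frac{Cm}{\delta\lambda_0}\Big)\sqrt{\frac{L(\theta^{(0)})}m}.$$
The second bound keeps the iterates in $\mathcal N$. The first gives $\|\theta^{(T)}-\theta^{(0)}\|\lessapprox\sqrt{\bar\eta T}$. By (14), the left side of (13) is again $\lessapprox\sqrt{\lambda_0\bar\eta T}$. ∎

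## Appendix D. Proof of Theorem 3

In this appendix, constants may depend on $\beta_1,\beta_2,\delta$.

### D.1 Construction of the Data

Regard $\phi(x)=(\sigma(w^\top\tilde x),\,a\sigma'(w^\top\tilde x)\tilde x)$ as a function of $\omega$ and a coordinate index. Norms $\|\cdot\|_q$ and the inner product $(\cdot,\cdot)$ refer to the initialization law times counting measure. Put $\Gamma(x)=\log(\|\phi(x)\|_3/\|\phi(x)\|_2)$, a $C^1$ function.

On the circle $\|x\|=1/2$, the norm $\|\phi(x)\|_2$ is constant, whereas
$$\|\phi(x)\|_3^3=\mathbb E|\sigma|^3+\mathbb E[\sigma'^3]\sum_l|\tilde x_l|^3$$
is not. Choose $x_0$ on this circle with $\nabla\Gamma(x_0)\neq0$. Let $\xi_1$ be the unit vector in the direction $-\nabla\Gamma(x_0)$, and let $\xi_2,\xi_3$ be its rotations by $\pm2\pi/3$.

Write $\phi=\phi(x_0)$ and $\phi_j=\phi(x_0+\varrho\xi_j)=p_j\phi+\phi_j^\perp$, where $(\phi_j^\perp,\phi)=0$. Taylor expansion gives
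$$p_j=1+O(\varrho),\qquad \|\phi_j^\perp\|_2=O(\varrho),\qquad \Big\|\sum_j\phi_j^\perp\Big\|_2=O(\varrho^2),$$
and, for some $c_1>0$,
$$(\phi_j^\perp,\phi|\phi|)=\varrho\|\phi\|_3^3\,\xi_j^\top\nabla\Gamma(x_0)+O(\varrho^2)=-c_1\varrho y_j+O(\varrho^2). \tag{15}$$
Since $\sum_jy_j=0$, we have $y^\top Ky=\frac13\|\sum_jy_j\phi_j\|_2^2\le C\varrho^2$. Thus $\lambda_0\le C\varrho^2$.

For $r\in\mathbb R^3$ and independent uniform indices $j_0,j_1,\dots$, define
$$Q(r)=\mathbb E[S\sqrt V],\qquad S=(1-\beta_1)\sum_{k\ge0}\beta_1^kr_{j_k},\qquad V=(1-\beta_2)\sum_{k\ge0}\beta_2^kr_{j_k}^2 .$$
The function $Q$ is locally Lipschitz, and $Q(sy)=c_2s|s|$ with $c_2=Q(y)$.

We have $c_2>0$. Indeed, for $r=y$, each $y_{j_k}$ is centered, and both $y_{j_k}$ and $\sqrt V$ are nondecreasing in $\mathbf 1_{\{j_k=1\}}$. Conditioning on the other indices shows that $\mathbb E[y_{j_k}\sqrt V]\ge0$, with strict inequality for $k=0$.

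### D.2 Completion of the Proof

**The wide limit.** Let $o$ be the output at $x_0$, and put $q_j=r_j-p_jo$. Consider the recursion
$$o^{(t+1)}=o^{(t)}-\bar\eta(\phi,F^{(t)}),\qquad q_j^{(t+1)}=q_j^{(t)}-\bar\eta(\phi_j^\perp,F^{(t)}), \tag{16}$$
started from the network's initial values. Here $F^{(t)}$ is formed as in Lemma 6 from $G^{(k)}=r_{j_k}^{(k)}\phi_{j_k}$.

For fixed $\varrho$ and $T$, the difference between the network and (16) tends to zero in probability as $m\to\infty$. To see this, fix one of the finitely many index sequences and a bound on the initial outputs. The features are bounded and Lipschitz in $\omega$ for $|a|\le2$, so each neuron moves by $O(m^{-1/2})$ in $T$ steps. Also, $F^{(t)}$ is locally Lipschitz in the preceding gradients. The law of large numbers therefore holds uniformly over compact sets of residual histories, and induction on $t$ proves the claim.

Initially, $\mathbb E(o^{(0)})^2\le1$ and $\mathbb E\|q^{(0)}+y\|^2=O(\varrho^2)$. For small $\varrho$, with probability at least $1-\delta/2$,
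$$|o^{(0)}|\le M:=2/\sqrt\delta,\qquad \|q^{(0)}+y\|\le\sqrt\varrho .$$
It suffices to analyze (16) from such initial values.

**Averaging.** Fix $s_*>0$. Use $N=\lceil s_*\bar\epsilon/(\gamma\varrho)\rceil$ blocks of length $W=\lceil\bar\epsilon^4\rceil$, where $\gamma=\bar\eta W=O(\bar\epsilon^{-2})$. Stop at the first block boundary at which $|o|>M+1$ or $\|q\|_\infty>2$. Until then, the residuals are bounded and vary by $O(\gamma)$ within each block.

Let $S_t,V_t$ be the bias-corrected moments of the scalar sequence $r_{j_t}^{(t)}$. Since $|\phi_j-\phi|\le C\varrho(1+\|w\|)$ and $\varrho=O(\bar\epsilon^{-2})$, we have in $L^2$
$$F^{(t)}=S_t\phi-\bar\epsilon^{-1}S_t\sqrt{V_t}\,\phi|\phi|+O(\bar\epsilon^{-2}). \tag{17}$$

Within a block, freeze the residual at its starting value $r$, and discard the earlier history and the bias correction. At the $l$-th step, this changes $S_t$ and $\sqrt{V_t}$ by $O(\gamma+\beta_1^l+\beta_2^{l/2})$. The block averages of $S_t$ and $S_t\sqrt{V_t}$ therefore change by $O(\gamma+1/W)$.

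The modified averages have conditional means $\frac13\sum_jr_j+O(1/W)$ and $Q(r)+O(1/W)$. Changing one index alters them by $O(1/W)$. By the bounded-differences inequality, both are within $1/\bar\epsilon$ of their means, except with probability at most $4e^{-c\bar\epsilon^2}$. Since $N=e^{O(\bar\epsilon)}$, this holds in all blocks before stopping with probability at least $1-\delta/2$, for small $\varrho$.

**The limiting equation.** Before stopping, (16) gives $|\sum_jq_j|=O(\sqrt\varrho+\varrho^2\gamma N)=O(1/\bar\epsilon)$. Combining (15)–(17) with the block averages, we obtain
$$o^{[u+1]}=(1-\gamma\|\phi\|_2^2)\,o^{[u]}+O(\gamma/\bar\epsilon),$$
$$q^{[u+1]}=q^{[u]}-\frac{\gamma\varrho}{\bar\epsilon}\Big(c_1Q(q^{[u]})\,y+O(|o^{[u]}|+1/\bar\epsilon)\Big).$$
The first recursion gives $|o^{[u]}|\le M(1-\gamma\|\phi\|_2^2)^u+O(1/\bar\epsilon)$.

The second is then an Euler scheme, with total perturbation $O(1/\bar\epsilon)$, for
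$$q'=-c_1Q(q)y,\qquad q(0)=-y .$$
The solution is $q(s)=-y/(1+c_1c_2s)$. By Gronwall's inequality, the scheme stays within $O(1/\bar\epsilon)$ of it. For small $\varrho$, the stopping condition is therefore never met.

At time $T=NW=O(\bar\epsilon^7/\varrho)$, the residual equals $-y/(1+c_1c_2s_*)+O(1/\bar\epsilon)$. Choose $s_*$ large and then $\varrho$ small, so that the corresponding loss is at most $\delta/2$. The approximation of the network by (16) completes the proof. ∎
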